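# Experimentation Under Fast Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Must a quickly changing interference graph make the average treatment effect (ATE) harder to estimate? We study this question in the moving-points model of Jia, Frazier, Kallus and Yu (2025). There are $N$ individuals, $T$ rounds, and a metric space covered by $M$ cells of the size of the interference range. Carryover lasts for $r\approx t_{\rm mix}\log(MT)$ rounds. For large populations and any Markov mobility with no hot spots and sufficiently spread-out steps, we achieve mean squared error (MSE)
$$O\left(\frac{r}{MT}\Big(1+\frac{r}{\log N}\Big)\right),$$
whatever the speed or the geometry. When $\log N\ge 5r$, this is the minimax rate, and it equals the rate for a population that never moves. A second lower bound shows that the term $r/\log N$ is necessary, up to factors of $\log(MT)$. On a ring road, the minimax risk is not monotone in speed: slow motion is costly, while fast motion costs only a constant factor.

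## 1 Introduction

A driver on a ride-sharing platform is affected by the treatment of nearby drivers, and the effect lingers after they part. To observe her as she would be under a global policy, an experiment must give the same arm to everyone she has met recently. The faster she moves, the more people this involves.

Jia, Frazier, Kallus and Yu (2025) formalized this setting. They bound the MSE of a truncated Horvitz–Thompson (HT) estimator by the *cluster degrees* of a *vertical design*, in which individuals keep their arms throughout a time block. They remark that these degrees tend to grow as the graph changes faster.

We ask whether this loss is intrinsic to mobility. In large populations it need not be. An individual who could go to many places has many routes around those who received the other arm. With suitable weights, the individuals who happen to take such routes represent the whole population.

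### 1.1 Our Contributions

1. **An MSE Bound That Does Not Grow With Speed.** We give control to the current neighbors of a few random *anchors* and treat everyone else. This requires no knowledge of future locations. We pair the design with *rerouting weights*, which obey a variance bound independent of the length of the exposure window (Proposition 4.1). Together they give the bound in the abstract (Theorem 4.4, Corollary 4.5). The mobility may be non-stationary and non-reversible.
2. **Optimality.** For every collection of trajectories, every design and estimator has worst-case MSE $\Omega(r/(MT))$ (Theorem 4.6). When the population is reshuffled in each round, a term $t_{\rm mix}^2/(MT\log N)$ is also unavoidable (Theorem 4.7).
3. **Non-monotonicity in Speed.** On a ring, the minimax risk is $\Theta(r/(MT))$ both at speed $0$ and at all speeds above $C\log(MT)$. At speed $1$ it is $\Omega(t_{\rm mix}^{3/2}/(MT))$ (Theorem 4.8).

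The following table compares the guarantees under reshuffling, for $N\ge (MT)^5$, $M\ge Cr\log(MT)$ and $T\ge r^4$. Section 3.3 explains the first two rows.

| Method | Order of the bound |
|---|---|
| Vertical designs with time blocks of length $\ge2$ (Jia et al., 2025) | at least $r/T$ |
| Conflict graph design (Kandiros et al., 2024) | at least $r^2/(MT)$ |
| Corollary 4.5 | $(r+r^2/\log N)/(MT)$ |
| Lower bound for all methods (Theorems 4.6, 4.7) | $(r+t_{\rm mix}^2/\log N)/(MT)$ |

### 1.2 Related Work

**Spatio-temporal Interference.** Hu and Wager (2022) analyzed switchback experiments under rapid mixing, and Leung (2022) studied cluster designs for fixed locations. Jia, Kallus and Yu (2023) combined both kinds of interference on a static graph. Our model is the metric example of Jia et al. (2025), with random trajectories.

**Minimax Theory.** The conflict graph design of Kandiros et al. (2024) has variance $O(\lambda/n)$ for $n$ units, where $\lambda$ is the top eigenvalue of the conflict graph. Kandiros, Harshaw and Sävje (2026) refine this bound and prove general lower bounds. Karwa and Airoldi (2026) develop a minimax theory for general exposure mappings. Their *lit-ball* design, which treats unions of selected neighborhoods, is a static relative of our design. Our Lemma C.1 adapts their packing bound to Markovian outcomes.

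**Weighting and Coupling.** Truncated products of importance weights are used in off-policy evaluation (Hu and Wager, 2023). Adjusting weights to match known totals is calibration (Deville and Särndal, 1992), and our one-round weights solve a scaling problem of the kind studied by Sinkhorn (1964). The idea of keeping random walks apart while preserving their laws comes from shy couplings (Benjamini, Burdzy and Chen, 2007) and avoidance couplings (Angel et al., 2013). We cannot steer individuals, so we use the *likelihood ratio* of such a coupling as an estimator weight.

## 2 Formulation

We write $q(f)$ for the integral of $f$ under a measure $q$. The symbols $c$, $C$, $\lesssim$ and $\asymp$ involve absolute constants only.

- **Space.** $\mathcal X$ is a finite metric space and $\kappa>0$ is the interference range. Fix a partition of $\mathcal X$ into $M\ge2$ nonempty *cells* of diameter at most $\kappa$. Let $B(z)$ and $B^+(z)$ be the closed balls of radius $2\kappa$ and $3\kappa$ around $z$. No bound will depend on $|\mathcal X|$.
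- **Mobility.** The trajectories $x(i)=(x_0(i),\dots,x_T(i))$, $i\in[N]$, are i.i.d. and unaffected by treatment. Their law $\nu$ is that of a known Markov chain with kernels $Q_1,\dots,Q_T$. We write $\gamma$ for a generic trajectory.
- **Spatial Interference.** The neighborhood $\mathcal N_t(i)$ consists of the individuals within distance $\kappa$ of $x_t(i)$, including $i$.
- **States and Outcomes.** Given the trajectories and the assignment $W\in\{0,1\}^{N\times T}$, the individuals have independent, unobserved Markov states $S_{it}$. The kernel $P_{it}^W$ from round $t$ to $t+1$ depends on $W$ only through $W_{\mathcal N_t(i),t}$. We observe
$$Y_{it}=\mu_{it}(S_{it},W_{\mathcal N_t(i),t})+\varepsilon_{it},$$
where $\mu_{it}\in[0,1]$. The errors are independent of each other and of everything else, with mean $0$ and variance at most $1$.

**Assumption 2.1 (Rapid Mixing).** For a known $t_{\rm mix}\ge1$, each $P_{it}^W$ contracts total variation distance by the factor $\rho=e^{-1/t_{\rm mix}}$.

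Put $r=\lceil t_{\rm mix}\log(MT)\rceil$ and assume $T\ge\max\{2,r\}$. Given the trajectories, let $y^a_{it}=\mathbb E[Y_{it}\mid W\equiv a]$. Iterating the contraction gives two standard facts. If all neighbors of $i$ receive arm $a$ in every round of $[t-r,t]\cap[T]$, then
$$|\mathbb E[Y_{it}\mid W]-y^a_{it}|\le\rho^r\le 1/(MT).\tag{1}$$
For every $W$,
$$|{\rm Cov}(Y_{it},Y_{it'}\mid W)|\le\rho^{|t-t'|}+\mathbf 1(t=t').\tag{2}$$

**Definition 2.2 (ATE and Risk).** An *instance* is a choice of initial states, kernels, outcome functions and error laws as above. Its ATE is $\Delta=\frac1{NT}\sum_{i,t}(y^1_{it}-y^0_{it})$. The *risk* of a design and an estimator is
$$\mathbb E_x\Big[\sup_{\rm instance}\mathbb E\big[(\widehat\Delta-\Delta)^2\mid x\big]\Big].$$
The *minimax risk* $R^*$ is its infimum over all designs and estimators. Both may use all trajectories, but a design does not use outcomes.

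In particular, the instance may be chosen after seeing every trajectory. Our upper bound depends on the mobility through two numbers.

**Definition 2.3 (Crowding and Predictability).** Let
$$\alpha=\max_{t\in[T],\,z}\nu\big(\gamma_t\in B^+(z)\big),\qquad \beta=\max_{t,\,y,\,z}Q_t\big(y,B^+(z)\big).$$

We always have $1/M\le\alpha\le\beta$. Having no hot spots means $\alpha=O(1/M)$. Small $\beta$ means that a single step is spread over many interference ranges.

## 3 Preliminaries

### 3.1 The Anchor Design

Split $[T]$ into *time blocks* $I_b=((b-1)r,br]\cap[T]$ for $1\le b\le\lceil T/r\rceil$. The *window* of block $b$ is $J_b=I_{b-1}\cup I_b$, where $I_0=\emptyset$.

**Definition 3.1 (Anchor Design).** For each $b$, draw a list $A_b$ of $k$ individuals, all independently and uniformly from $[N]$. These *anchors* are *active* during $J_b$. Set $W_{it}=0$ if $i$ is a neighbor of an active anchor in round $t$, and $W_{it}=1$ otherwise.

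At most $2k$ anchors are active at once. We put
$$\eta=2k\alpha$$
and always assume $\eta\le1/56$. The *blocked set* in round $s$ is $D_s=\bigcup_{j\text{ active}}B(x_s(j))$. An individual outside $D_s$ has only treated neighbors. An active anchor has only control neighbors.

### 3.2 Rerouting Weights and the Estimator

**Intuition.** The anchors estimate the control mean directly. For the treated mean, HT would keep those who avoid the blocked sets and divide by the probability of doing so. The total HT weight then picks up a new random error in every round, and these errors accumulate over the window.

We instead pass the weight of each blocked step to the unblocked steps with the same origin. This normalizes the weights in every round. The next lemma shows that they can be kept exactly unbiased as well.

Let $\chi(u)$ equal $1$ for $u\le4\eta$, equal $0$ for $u\ge8\eta$, and be linear in between. For a law $q$ on $\mathcal X$, a positive function $\lambda$ and a set $D$, define
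$$\omega(y;D)=1-\chi(q(D))+\chi(q(D))\,\frac{\lambda(y)\mathbf 1(y\notin D)}{q(\lambda\mathbf 1_{D^c})}.\tag{3}$$
The last term is read as $0$ when $\chi(q(D))=0$. Clearly $q(\omega(\cdot\,;D))=1$, and $\omega(\cdot\,;D)$ vanishes on $D$ whenever $q(D)\le4\eta$.

**Lemma 3.2 (One-Round Weights).** Let $\mathbf D$ be a random set with $\mathbb P[y\in\mathbf D]\le2\eta$ for all $y$. For every $q$ there is a $\lambda$, depending only on $q$ and the law of $\mathbf D$, such that for all points $y$ and sets $D,E$:

- (a) $\mathbb E\,\omega(y;\mathbf D)=1$;
- (b) $0\le\omega(y;D)\le e^{56\eta}$;
- (c) $|\omega(y;D\cup E)-\omega(y;D)|\le2\cdot\mathbf 1(y\in E)+q(E)/\eta$.

The proof is in Appendix A.

**Definition 3.3 (Rerouting Weights).** Fix $b$. We define factors $\omega_s(\gamma)$ for $s\in J_b$ in increasing order. Let $\nu_{s-1}$ be the measure with density $\prod_{s'\in J_b,\,s'<s}\omega_{s'}$ with respect to $\nu$. Call round $s$ *regular* if, for all $y$,
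$$\sum_{j\text{ active in round }s}Q_s\big(x_{s-1}(j),B(y)\big)\le2\eta
\quad\text{and}\quad
\nu_{s-1}\big(\gamma_s\in B(y)\big)\le4\alpha.\tag{4}$$
If $s$ is not regular, put $\omega_s\equiv1$. Otherwise put $\omega_s(\gamma)=\omega(\gamma_s;D_s)$, using Lemma 3.2 with
$$q=Q_s(\gamma_{s-1},\cdot),\qquad \mathbf D=\bigcup_{j\text{ active}}B(Z_j),$$
where the $Z_j\sim Q_s(x_{s-1}(j),\cdot)$ are independent. The lemma applies by the first condition in (4), and we select $\lambda$ by any fixed rule. Finally, let $w_b=\prod_{s\in J_b}\omega_s$.

The function $w_b$ is determined by the trajectories of the at most $3k$ anchors in $A_{b-1},A_b,A_{b+1}$. By Lemma 3.2(b),
$$0\le w_b\le L:=e^{112\eta r}.$$
Each $\nu_s$ is a probability measure. By normalization, **$\nu_s$ and $\nu_{s-1}$ agree on all functions of $\gamma_0,\dots,\gamma_{s-1}$.**

**Definition 3.4 (Estimator).** Let $\widehat\Delta=\widehat Y^1-\widehat Y^0$, where
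$$\widehat Y^1=\frac1{NT}\sum_b\sum_{t\in I_b}\sum_{i=1}^N w_b(x(i))\,Y_{it},\qquad
\widehat Y^0=\frac1{kT}\sum_b\sum_{t\in I_b}\sum_{j\in A_b}Y_{jt}.$$

### 3.3 Illustration: Reshuffling and a Ring Road

**Reshuffling.** Let $\mathcal X$ consist of $M$ points at mutual distance greater than $3\kappa$. In each round, every individual moves to a fresh uniform point. Then $\alpha=\beta=1/M$.

If $N\ge(MT)^5$, then with high probability someone travels between each ordered pair of points at every step. Any two individuals then have a common neighbor in every time block of length at least $2$. Every clustering-induced graph of Jia et al. (2025) is therefore complete, and their variance bound is at least $r/T$. With blocks of length $1$, it contains a factor of at least $4^r$.

The conflict graph design can be applied to the $NT$ truncated exposures. Two individuals meet during $r/2$ given rounds with probability $\Omega(r/M)$, provided $r\le M$. Thus the conflict graph has average degree $\Omega(Nr^2/M)$, and the spectral guarantee is $\Omega(r^2/(MT))$.

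**Ring Road.** Let $\mathcal X=\mathbb Z_M$ with the cyclic distance, $\kappa=1$ and singleton cells. Starting points are uniform, and steps are uniform on $\{-v,\dots,v\}$, where $2v+1\le M$. We call $v$ the *speed*. Here $\alpha\le7/M$ and $\beta\le7/(2v+1)$.

## 4 Main Result: An MSE Bound Free of Speed

We first state two properties of the weights, then derive the MSE bound and compare it with lower bounds.

### 4.1 Errors Do Not Accumulate Over a Window

In the *ideal model*, the anchor trajectories are fresh independent draws from $\nu$, rather than draws from the realized population. We write $\mathbb E_0$ for expectation in this model. Both propositions below are proved in Appendix B.

**Proposition 4.1 (Variance of the Weights).** For every $b$ and every function $f$ of the whole trajectory,
$$\mathbb E_0\,w_b(\gamma)=1\ \text{ for all }\gamma,\qquad
\mathbb E_0\big(\nu(w_bf)-\nu(f)\big)^2\le\frac{12}{k}\,\nu(f^2).$$

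The bound does not involve $r$, although an individual weight may be exponentially large in $r$. Next, let $H_b$ be the set of trajectories with $\gamma_s\in D_s$ for some $s\in J_b$.

**Proposition 4.2 (Blocked Trajectories Have Little Weight).** If $\eta\ge200\beta\log(MT)$, then $\mathbb E_0\,\nu(w_b\mathbf 1_{H_b})\le5(MT)^{-3}$.

To return to the actual design, we use the following lemma.

**Lemma 4.3 (Ideal and Actual Anchors).** Let $F(\gamma,\gamma')$ also depend on the trajectories of at most $3k$ anchors, and suppose $|F|\le K$. Put $\bar F=\mathbb E_0F$. For all $i,i'$, possibly equal,
$$\mathbb E\Big(\mathbb E[F(x(i),x(i'))\mid x]-\bar F(x(i),x(i'))\Big)^2\lesssim K^2k^2/N.$$

*Proof.* Draw the anchors twice independently, and let $\Xi,\Xi'$ be the two resulting values of $F-\bar F$ at $(x(i),x(i'))$. The left side equals $\mathbb E[\Xi\Xi']$. With probability $1-O(k^2/N)$, the drawn labels are distinct and differ from $i,i'$. Given such labels, the anchor trajectories are i.i.d. and independent of $x(i),x(i')$, so $\Xi\Xi'$ has mean zero. Otherwise we use $|\Xi\Xi'|\le4K^2$. ∎

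### 4.2 Main Result

**Theorem 4.4 (MSE Bound).** Suppose that
$$200\beta\log(MT)\le\eta\le1/56\quad\text{and}\quad N\ge M^4Te^{448\eta r}.$$
Then the anchor design with the estimator $\widehat\Delta$ has risk $O\big(r/(kT)\big)$.

*Proof.* Since $k\le M$ and $N\ge M^4TL^4$,
$$L^2k/\sqrt N\le1/k,\qquad L^2k^2/N\le1/(kT).\tag{5}$$
We bound each conditional MSE by a function of $x$ that does not depend on the instance. The bounds therefore pass through the supremum in Definition 2.2.

**Control arm.** Replace $Y_{jt}$ by $y^0_{jt}$ in $\widehat Y^0$. Given $x$, the result is unbiased for $\frac1{NT}\sum_{i,t}y^0_{it}$. Its variance is at most $\lceil T/r\rceil r^2/(kT^2)\le2r/(kT)$, because the anchors are independent. By (1), using $\mathbb E[Y_{jt}\mid W]$ instead changes it by at most $1/(MT)$.

Let $n_{bi}$ be the multiplicity of $i$ in $A_b$. By (2) and independence across individuals, the variance of $\widehat Y^0$ given $x$ and the anchors is at most
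$$\frac{Ct_{\rm mix}}{k^2T^2}\sum_b|I_b|\sum_in_{bi}^2.$$
Since $\mathbb E\sum_in_{bi}^2\le k+k^2/N\le2k$, this has mean $O(r/(kT))$.

**Treated arm.** Write $w_{bi}=w_b(x(i))$. The error of $\widehat Y^1$ is $E_1+E_2+E_3$. These are the averages over $(i,t)$, with $t\in I_b$, of
$$w_{bi}\big(Y_{it}-\mathbb E[Y_{it}\mid W]\big),\qquad
w_{bi}\big(\mathbb E[Y_{it}\mid W]-y^1_{it}\big),\qquad
(w_{bi}-1)\,y^1_{it},$$
respectively.

*The term $E_1$.* Given $x$ and the anchors, this is an average of $N$ independent centered variables, each with variance at most $2L^2$. Its mean square is at most $2L^2/N$.

*The term $E_2$.* Let $\phi_b=w_b\,(\frac1{MT}+\mathbf 1_{H_b})\le2L$. By (1),
$$|E_2|\le\sum_b\frac{|I_b|}T\cdot\frac1N\sum_i\phi_b(x(i)).$$
Two uniform labels and the $3k$ anchor labels are all distinct except with probability $O(k^2/N)$. Hence
$$\mathbb E\Big(\frac1N\sum_i\phi_b(x(i))\Big)^2\le\mathbb E_0\big[\nu(\phi_b)^2\big]+\frac{CL^2k^2}N\lesssim\frac1{kT}.$$
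Here we used (5), $\nu(w_b)=1$ and Proposition 4.2. Jensen's inequality gives the same bound for $E_2$.

*The term $E_3$.* Put $f_{bi}=\frac1r\sum_{t\in I_b}y^1_{it}\in[0,1]$ and $\xi_b=\frac1N\sum_i(w_{bi}-1)f_{bi}$. Then $E_3=\frac rT\sum_b\xi_b$. Given $x$, the variables $\xi_b,\xi_{b'}$ are independent when $|b-b'|\ge3$, so
$$\mathbb E[E_3^2\mid x]\le\Big(\frac rT\sum_b\big|\mathbb E[\xi_b\mid x]\big|\Big)^2+\frac{5r^2}{T^2}\sum_b\mathbb E[\xi_b^2\mid x].\tag{6}$$
We have $|\mathbb E[\xi_b\mid x]|\le\frac1N\sum_i|\mathbb E[w_{bi}\mid x]-1|$. By Lemma 4.3 with $F=w_b(\gamma)$, the first term of (6) contributes $O(L^2k^2/N)$.

For the second term, take $F=(w_b(\gamma)-1)(w_b(\gamma')-1)$. Then
$$\mathbb E[\xi_b^2\mid x]=\frac1{N^2}\sum_{i,i'}f_{bi}f_{bi'}\,\mathbb E[F(x(i),x(i'))\mid x].$$
By Lemma 4.3, replacing the inner expectations by $\bar F(x(i),x(i'))$ costs $O(L^2k/\sqrt N)$ in expectation, uniformly over $f$.

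Now regard $v(\gamma)=w_b(\gamma)-1$ as a vector in the $L^2$ space of the ideal anchors. Then $\bar F(\gamma,\gamma')=\langle v(\gamma),v(\gamma')\rangle$. By Cauchy–Schwarz, the quadratic form after the replacement is
$$\Big\|\frac1N\sum_if_{bi}\,v(x(i))\Big\|^2\le\|\widehat\Sigma\|_{\rm op},\qquad
\widehat\Sigma=\frac1N\sum_iv(x(i))\otimes v(x(i)).$$
The mean of $\widehat\Sigma$ is $\Sigma=\mathcal A\mathcal A^*$, where $\mathcal Af=\nu(fv)$ for $f\in L^2(\nu)$. Proposition 4.1 says that $\|\Sigma\|_{\rm op}=\|\mathcal A\|_{\rm op}^2\le12/k$. The summands of $\widehat\Sigma$ are i.i.d. with Hilbert–Schmidt norm at most $L^2$, so $\mathbb E\|\widehat\Sigma-\Sigma\|_{\rm HS}\le L^2/\sqrt N$.

With (5), we obtain $\mathbb E\sup_f\mathbb E[\xi_b^2\mid x]\lesssim1/k$. Substituting into (6) gives $O(r/(kT))$. ∎

We now take as many anchors as the population allows.

**Corollary 4.5.** Let $\Lambda=1+r/\log N$. If $N\ge(MT)^5$ and $\beta\le c/(\Lambda\log(MT))$, then
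$$R^*\lesssim\frac{\alpha r}{T}\Big(1+\frac r{\log N}\Big).$$

*Proof.* Let $\eta_0=1/(2240\Lambda)$ and $k=\lfloor\eta_0/(2\alpha)\rfloor$. For small $c$, we have $\alpha\le\beta\le\eta_0/(400\log(MT))$. Hence $k\ge1$, $\eta_0/2\le\eta\le\eta_0$, and the first hypothesis of Theorem 4.4 holds. The second holds because $e^{448\eta r}\le N^{1/5}$ and $M^4T\le N^{4/5}$. ∎

### 4.3 Lower Bounds

The next three theorems assume $T\ge r^4$. They are proved in Appendix C.

**Theorem 4.6 (A Bound for Every Mobility Pattern).** For any fixed trajectories and any design and estimator, some instance has MSE at least $cr/(MT)$.

Suppose that $\alpha=O(1/M)$, $\beta\le c/\log(MT)$ and $\log N\ge5r$. Then Corollary 4.5 and Theorem 4.6 determine the minimax rate:
$$R^*\asymp\frac{t_{\rm mix}\log(MT)}{MT}.\tag{7}$$

**Theorem 4.7 (A Large Population Is Necessary).** Under reshuffling, for every $N\ge2$,
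$$R^*\gtrsim\frac{t_{\rm mix}}T\min\Big\{1,\frac{t_{\rm mix}}{M\log N}\Big\}.$$

Thus, under reshuffling, Corollary 4.5 is tight up to a factor $O(\log^2(MT))$ throughout its range. When $M\gg\log(MT)$, the rate (7) requires $\log N\gtrsim t_{\rm mix}/\log(MT)$.

**Theorem 4.8 (The Risk Is Not Monotone in Speed).** On the ring road, suppose that $\log N\ge5r$ and $t_{\rm mix}\le M^2/8$. Then
$$R^*\asymp\frac{t_{\rm mix}\log(MT)}{MT}\quad\text{if }v=0\text{ or }v\ge C\log(MT),$$
whereas
$$R^*\gtrsim\frac{t_{\rm mix}^{3/2}}{MT}\quad\text{if }v=1.$$

The second bound is larger when $t_{\rm mix}\gg\log^2(MT)$. At speed $1$, individuals exposed to opposite arms cannot pass each other. At high speed they can.

**Remark 4.9 (Scope).** The upper bound needs a large population and a known mobility law. We have not optimized the constants or the exponent in $N\ge(MT)^5$, and we do not analyze the cost of computing the weights. We leave open the $\log^2(MT)$ gap at intermediate $N$, and the rate for slow motion in two or more dimensions.

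## References

- O. Angel, A. E. Holroyd, J. Martin, D. B. Wilson and P. Winkler (2013). Avoidance coupling. *Electron. Commun. Probab.* 18(58).
- I. Benjamini, K. Burdzy and Z.-Q. Chen (2007). Shy couplings. *Probab. Theory Related Fields* 137.
- J.-C. Deville and C.-E. Särndal (1992). Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.* 87.
- Y. Hu and S. Wager (2022). Switchback experiments under geometric mixing. arXiv:2209.00197.
- Y. Hu and S. Wager (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Ann. Statist.* 51.
- S. Jia, P. Frazier, N. Kallus and C. L. Yu (2025). Experimentation under non-stationary interference. arXiv:2511.06685.
- S. Jia, N. Kallus and C. L. Yu (2023). Clustered switchback designs for experimentation under spatio-temporal interference. arXiv:2312.15574.
- V. Kandiros, C. Harshaw and F. Sävje (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.
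- V. Kandiros, C. Pipis, C. Daskalakis and C. Harshaw (2024). The conflict graph design: Estimating causal effects under arbitrary neighborhood interference. arXiv:2411.10908.
- V. Karwa and E. M. Airoldi (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.
- M. P. Leung (2022). Rate-optimal cluster-randomized designs for spatial interference. *Ann. Statist.* 50.
- R. Sinkhorn (1964). A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.* 35.

## A. Construction of the Weights (Lemma 3.2)

Write $\chi=\chi(q(\mathbf D))$. Since $\mathbb E\,q(\mathbf D)\le2\eta$, Markov's inequality gives $\mathbb E\chi\ge1/2$. Therefore
$$\mathbb E[\chi\mathbf 1(y\notin\mathbf D)]\ge\mathbb E\chi-2\eta\ge(1-4\eta)\,\mathbb E\chi.$$
Let $\mathcal K=[1,(1-20\eta)^{-1}]^{\mathcal X}\subseteq[1,2]^{\mathcal X}$. For $\lambda\in\mathcal K$, define
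$$\Psi(\lambda)(y)=\frac{\mathbb E\chi}{\mathbb E\big[\chi\mathbf 1(y\notin\mathbf D)/q(\lambda\mathbf 1_{\mathbf D^c})\big]}.$$
When $\chi>0$, we have $q(\lambda\mathbf 1_{\mathbf D})\le16\eta\le16\eta\,q(\lambda)$. It follows that
$$(1-16\eta)\,q(\lambda)\le\Psi(\lambda)(y)\le q(\lambda)/(1-4\eta).$$
Thus $\lambda\mapsto\Psi(\lambda)/\min_y\Psi(\lambda)(y)$ maps $\mathcal K$ continuously into itself. Brouwer's theorem gives $\lambda\in\mathcal K$ and $a>0$ with $\Psi(\lambda)=a\lambda$, that is,
$$a\,\mathbb E\Big[\chi\,\frac{\lambda(y)\mathbf 1(y\notin\mathbf D)}{q(\lambda\mathbf 1_{\mathbf D^c})}\Big]=\mathbb E\chi\quad\text{for all }y.$$
Integrating against $q$ shows that $a=1$. This proves (a).

Let $\tilde\omega(y;D)$ denote the fraction in (3). When $q(D)<8\eta$,
$$\tilde\omega\le\frac1{(1-20\eta)(1-8\eta)}\le\frac1{1-28\eta}\le\min\{2,e^{56\eta}\}.$$
This proves (b).

For (c), let $\chi,\tilde\omega,\omega$ now denote the values at $D$, and let primes denote the values at $D\cup E$. If $\chi=0$, then $\omega=\omega'=1$. Otherwise
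$$\omega'-\omega=\chi'(\tilde\omega'-\tilde\omega)+(\chi'-\chi)(\tilde\omega-1).$$
The second term is at most $q(E)/(4\eta)$ in absolute value. The first vanishes if $\chi'=0$, and is at most $2$ in absolute value if $y\in E$. In the remaining case,
$$|\tilde\omega'-\tilde\omega|\le\tilde\omega'\,\frac{q(\lambda\mathbf 1_E)}{q(\lambda\mathbf 1_{D^c})}\le8q(E).$$
Since $8+1/(4\eta)\le1/\eta$, (c) follows. ∎

## B. Proof of Propositions 4.1 and 4.2

We work in the ideal model and fix $b$. Let $\mathcal F_s$ be generated by the anchor locations up to time $s$. The measure $\nu_{s-1}$, the regularity of round $s$, and the functions $\lambda$ used in round $s$ are all $\mathcal F_{s-1}$-measurable. Lemma 3.2(a) gives $\mathbb E_0[\omega_s(\gamma)\mid\mathcal F_{s-1}]=1$. Hence $\mathbb E_0w_b=1$, and $\nu_s$ is a measure-valued martingale with mean $\nu$.

### B.1 One Round

**Lemma B.1.** For any function $g$ of the trajectory, let $X=\nu_s(g)-\nu_{s-1}(g)$ and $V=\frac{12}k\nu_{s-1}(g^2)$. Then
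$$\mathbb E_0[X^2\mid\mathcal F_{s-1}]\le V,\qquad
\mathbb E_0[e^{\theta X}\mid\mathcal F_{s-1}]\le e^{\theta^2V}\quad\text{for }0\le\theta\le\frac k{8\|g\|_\infty}.$$

*Proof.* Condition on $\mathcal F_{s-1}$. We may assume that round $s$ is regular, since otherwise $X=0$. Then $X=\nu_{s-1}((\omega_s-1)g)$ is a centered function of the independent new anchor locations $Z_j$.

Let $X^{(j)}$ be the same expression with $B(Z_j)$ omitted from the union defining $D_s$, keeping the functions $\lambda$ fixed. It does not depend on $Z_j$. By Lemma 3.2(c), $|X-X^{(j)}|\le d_j:=\nu_{s-1}(u_j|g|)$, where
$$u_j(\gamma)=2\cdot\mathbf 1(\gamma_s\in B(Z_j))+Q_s(\gamma_{s-1},B(Z_j))/\eta.$$
The second condition in (4) gives
$$\nu_{s-1}(u_j)\le(2+1/\eta)\cdot4\alpha\le8\alpha/\eta=4/k.$$
The first condition, together with the symmetry of the relation $y\in B(z)$, gives $\sum_j\mathbb E_0u_j(\gamma)\le4\eta+2\le3$ for every $\gamma$. Hence $d_j\le4\|g\|_\infty/k$. By Cauchy–Schwarz,
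$$\sum_j\mathbb E_0d_j^2\le\frac4k\sum_j\mathbb E_0\,\nu_{s-1}(u_jg^2)\le V.$$

Reveal the $Z_j$ one at a time. The $j$-th martingale increment of $X$ is
$$\mathbb E_0[X-X^{(j)}\mid Z_{\le j}]-\mathbb E_0[X-X^{(j)}\mid Z_{<j}].$$
Its absolute value is at most $8\|g\|_\infty/k$. Its conditional variance is at most $\mathbb E_0d_j^2$, because $d_j$ depends only on $Z_j$. Summing the variances proves the first claim. Applying $e^z\le1+z+z^2$, valid for $|z|\le1$, to each increment proves the second. ∎

### B.2 Proof of Proposition 4.1

Let $f_s=\nu(f\mid\gamma_0,\dots,\gamma_s)$. The densities of $\nu_s$ and $\nu_{s-1}$ depend only on $\gamma_0,\dots,\gamma_s$, and the two measures agree on $f_{s-1}$. Therefore
$$\nu_s(f)-\nu_{s-1}(f)=(\nu_s-\nu_{s-1})(f_s-f_{s-1}).$$
These are martingale differences whose sum over $s\in J_b$ is $\nu(w_bf)-\nu(f)$. By Lemma B.1 and $\mathbb E_0\nu_{s-1}=\nu$,
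$$\mathbb E_0\big(\nu(w_bf)-\nu(f)\big)^2\le\frac{12}k\sum_{s\in J_b}\nu\big((f_s-f_{s-1})^2\big)\le\frac{12}k\,\nu(f^2).$$
The last step uses the orthogonality of the increments $f_s-f_{s-1}$ under $\nu$. ∎

### B.3 Proof of Proposition 4.2

We use the following Chernoff bound. A sum of independent $[0,\beta]$-valued variables with mean at most $m$ exceeds $2m$ with probability at most $e^{-m/(3\beta)}$.

Choose one point $z$ in each cell. Every ball $B(y)$ lies in one of the $M$ balls $B^+(z)$. Fix such a $z$ and a round $t\in J_b$.

**First condition in (4).** The sum $\sum_jQ_t(x_{t-1}(j),B^+(z))$ over active anchors has independent terms in $[0,\beta]$ and mean at most $2k\alpha=\eta$. It exceeds $2\eta$ with probability at most $e^{-\eta/(3\beta)}$.

**Second condition in (4).** For $\min J_b-1\le s\le t-1$, let
$$h_s=\nu(\gamma_t\in B^+(z)\mid\gamma_0,\dots,\gamma_s)\in[0,\beta].$$
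Put $\psi(h)=h-h^2/(2\beta)$. On $[0,\beta]$, this function is $1$-Lipschitz and satisfies $h/2\le\psi(h)\le h$. Define
$$U_s=\nu_s(\psi(h_s)),\qquad G_s=\nu_{s-1}\big((h_s-h_{s-1})^2\big),\qquad g_s=\psi(h_s)-\psi(h_{s-1}).$$
Under $\nu_{s-1}$, the conditional mean of $h_s$ given $\gamma_0,\dots,\gamma_{s-1}$ is $h_{s-1}$. Hence $\nu_{s-1}(g_s)=-G_s/(2\beta)$, and
$$U_s-U_{s-1}=(\nu_s-\nu_{s-1})(g_s)-\frac{G_s}{2\beta}.$$
Moreover, $\|g_s\|_\infty\le\beta$ and $\nu_{s-1}(g_s^2)\le G_s$. Take $\theta=k/(24\beta)$, so that $12\theta^2/k=\theta/(2\beta)$. By Lemma B.1, $e^{\theta U_s}$ is a supermartingale.

The initial value of $U_s$ is at most $\alpha$. If $\nu_{t-1}(\gamma_t\in B^+(z))>4\alpha$, then $U_{t-1}>2\alpha$. This has probability at most $e^{-\theta\alpha}=e^{-\eta/(48\beta)}$.

By a union bound, round $t$ is irregular with probability at most $2Me^{-\eta/(48\beta)}$.

**Weight on the blocked set.** In a regular round, $\omega_t(\gamma)=0$ whenever $\gamma_t\in D_t$, unless $Q_t(\gamma_{t-1},D_t)>4\eta$. For fixed $y$, we have $Q_t(y,D_t)\le\sum_jQ_t(y,B(Z_j))$. Given $\mathcal F_{t-1}$, this sum has independent terms in $[0,\beta]$ and mean at most $2\eta$. It exceeds $4\eta$ with probability at most $e^{-2\eta/(3\beta)}$. Integrating over $y=\gamma_{t-1}$ under $\nu_{t-1}$, we get
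$$\mathbb E_0\,\nu_t(\gamma_t\in D_t)\le(2M+1)e^{-\eta/(48\beta)}\le(2M+1)(MT)^{-4}.$$
Later factors do not change the mass of $\{\gamma_t\in D_t\}$. Summing over the at most $2r\le2T$ rounds of $J_b$ finishes the proof. ∎

## C. Proofs of the Lower Bounds

All instances below have $\varepsilon_{it}=0$ and share one structure. Time is cut into *epochs* of equal even length, and leftover rounds have constant outcomes. Each state is reset to a fixed *alive* state at the start of an epoch. At every other transition, an alive state becomes *dead* with probability $1-\rho$, and a dead state stays dead. Alive states may store additional information.

Each kernel either has identical rows or puts mass at least $1-\rho$ on the dead state in every row. Thus Assumption 2.1 holds.

### C.1 Proof of Theorem 4.6

Let $h=\lceil r/16\rceil$, use epochs of length $2h$, and put $\delta=c_0\sqrt{h/(MT)}$ for a small constant $c_0\le1/9$. Since $h\le T^{1/4}$ and $\rho^{-2h}\le9(MT)^{1/8}$,
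$$\delta h\rho^{-2h}\le9c_0\le1.\tag{8}$$
We define a prior over instances for each $\theta\in\{0,\delta\}$.

**The outcomes.** For each cell $A$ and each round $s$ in the first half of an epoch, draw an independent centered Gaussian $\zeta_{As}$ with variance $h$. Let $\bar W_{As}$ be the treated fraction of that cell in that round, taken as $0$ if the cell is empty.

Fix an individual $i$ and an epoch. Let $U$ and $V$ be the averages of $\zeta$ and $\bar W$ along her trajectory over the first half. Then $U$ is standard normal, and $V\in[0,1]$ depends only on the arms of her neighbors. Let $F=\Phi/2$, where $\Phi$ is the standard normal distribution function, and put
$$p=\frac{F(U+\theta V)-F(U)}{1-F(U)}\in[0,\delta].$$
As part of the prior, draw independent coins $C_{it}\sim{\rm Ber}(F(U))$ for the rounds of the second half. In those rounds, the outcome is $1$ if $C_{it}=1$ or if the state signals a *boost*. All other outcomes are $0$.

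**The states.** We arrange for the boosts to be i.i.d. ${\rm Ber}(p)$. Number the rounds of the epoch $1,\dots,2h$. While alive, the state accumulates and then stores $V$.

On surviving into round $h+1$, it schedules a first boost for round $h+j\le2h$ with probability $p(1-p)^{j-1}\rho^{-(h+j-1)}$, for $j\ge1$. After a boost in round $s$, it schedules the next for round $s+j\le2h$ with probability $p(1-p)^{j-1}\rho^{-j}$. With the remaining probability it schedules nothing. These are valid distributions by (8).

A scheduled boost takes place only if the state is still alive. The survival probabilities cancel the powers of $\rho$, so the gaps between boosts are independent geometric variables, cut off at the end of the epoch. The boosts are therefore i.i.d. ${\rm Ber}(p)$.

**Indistinguishability.** Given $W$ and $\zeta$, the second-half outcomes are independent ${\rm Ber}(F(U+\theta V))$ variables. The data can thus be generated from $W$ and the variables $\zeta_{As}+\theta\bar W_{As}$, without knowing $\theta$. The assignment $W$ is independent of $\zeta$ and has the same law under both priors. Hence the Kullback–Leibler divergence between the two laws of the data is at most $MT\delta^2/(2h)=c_0^2/2$. By Pinsker's inequality, their total variation distance is at most $c_0$.

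**Separation.** If $\theta=0$, then $\Delta=0$. If $\theta=\delta$, then $0\le\Delta\le\delta$. Second halves cover at least a quarter of all rounds, so in this case
$$\mathbb E\Delta\ge\tfrac14\,\mathbb E[F(U+\delta)-F(U)]\ge c_1\delta$$
for an absolute constant $c_1>0$. Hence $\Delta\ge c_1\delta/2$ with probability at least $c_1/2$.

Take $c_0\le c_1/8$, and consider the event $\{\widehat\Delta\ge c_1\delta/4\}$. If it has probability at least $c_1/8$ under $\theta=0$, the Bayes risk under that prior is $\Omega(\delta^2)$. Otherwise it has probability at most $c_1/4$ under $\theta=\delta$. The error under that prior is then at least $c_1\delta/4$ with probability at least $c_1/4$. In both cases, some instance has MSE $\Omega(\delta^2)=\Omega(r/(MT))$. ∎

### C.2 Hidden Classes

Let $u=\lceil t_{\rm mix}\rceil$ and use epochs of length $2u$. There are at least $T/(4u)$ of them. Call $i$ *$a$-exposed* in an epoch if all her neighbors receive arm $a$ in each of its first $u$ rounds. A $0$-exposed and a $1$-exposed individual are never neighbors in those rounds.

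For each epoch and each arm $a$, fix disjoint subsets of $[N]$, called *classes for arm $a$*. They may depend on the trajectories. Such a class is *hidden* if none of its members is $a$-exposed.

**Lemma C.1.** For fixed trajectories, every design and estimator has worst-case MSE at least
$$c\Big(\frac u{NT}\Big)^2\,\mathbb E_W\sum_{\text{hidden }K}|K|^2,$$
where the sum runs over all epochs and both arms.

*Proof.* Give each class $K$ an independent uniform sign $\sigma_K$. The alive state records whether the individual is $0$-exposed or $1$-exposed. In the second half of an epoch, her outcome is $(1+\sigma_K)/2$ if she is alive, $a$-exposed, and in a class $K$ for arm $a$. All other outcomes equal $1/2$.

She stays alive throughout the epoch with probability at least $\rho^{2u}\ge e^{-4}$. Thus $\Delta$ is linear in the signs, and the coefficient of $\sigma_K$ has absolute value at least $e^{-4}u|K|/(2NT)$. Given the data and the signs of the non-hidden classes, the signs of the hidden classes remain independent and uniform. The resulting conditional variance of $\Delta$ bounds the Bayes risk from below. ∎

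### C.3 Proof of Theorem 4.7

Let $m=\lceil24M\log N/u\rceil$. It suffices to show that $R^*\gtrsim u/(mT)$. If $m>M$, this follows from Theorem 4.6. If $2m>N$, apply Lemma C.1 with singleton classes for both arms. At least $N$ classes are hidden in each epoch, which gives $R^*\gtrsim u/(NT)\gtrsim u/(mT)$.

Now suppose that $m\le\min\{M,N/2\}$. Fix two disjoint groups of $m$ individuals and one round. Let $R$ be the number of points occupied by the first group. Each of its first $\lceil m/2\rceil$ members lands on a new point with conditional probability at least $1/2$. The probability that the groups share no point is therefore
$$\mathbb E(1-R/M)^m\le\mathbb Ee^{-mR/M}\le\Big(\frac{1+e^{-m/M}}2\Big)^{m/2}\le e^{-m^2/(8M)}.$$
The probability that some two such groups stay apart for the first $u$ rounds of a given epoch is at most
$$N^{2m}e^{-um^2/(8M)}\le N^{-m}\le1/2.$$
Outside this event, every assignment leaves some arm with fewer than $m$ exposed individuals.

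For both arms, use $2m$ disjoint classes of size $\lfloor N/(2m)\rfloor\ge N/(4m)$. In each epoch, with probability at least $1/2$, at least $m$ classes are hidden. Lemma C.1 gives
$$R^*\gtrsim\Big(\frac u{NT}\Big)^2\cdot\frac Tu\cdot\frac{N^2}m=\frac u{mT}.\qquad∎$$

### C.4 Proof of Theorem 4.8

**Speed $v\ge C\log(MT)$.** This is (7).

**Speed $0$.** The lower bound is Theorem 4.6. For the upper bound, we use Theorem 1 of Jia, Kallus and Yu (2023) with time blocks of length $r$. Suppose that each neighborhood of a static graph meets at most $d$ clusters. Let $\varphi$ be the fraction of ordered pairs of individuals whose neighborhoods meet a common cluster. Their theorem bounds the MSE of a clustered switchback design with the truncated HT estimator by $4\rho^{2r}+O(4^d\varphi r/T)$.

Cluster the individuals by location. Then $d\le3$ and $\mathbb E\varphi\le5/M+1/N$, which gives $O(r/(MT))$.

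**Speed $1$.** By Theorem 4.6, we may assume that $u$ exceeds a large constant. Put $\ell=\lfloor\sqrt u\rfloor\le M/2$, and choose $\lfloor M/(2\ell)\rfloor$ disjoint arcs of $2\ell$ points. For each epoch and arc, define two classes, measuring displacement in $\mathbb Z$ over the first $u$ rounds:

- for arm $1$, those who start the epoch in the left half of the arc and have displacement at least $\ell$;
- for arm $0$, those who start in the right half and have displacement at most $-\ell$.

Take one member of each class. Their signed gap starts in $[1,2\ell-1]$, ends below $0$, and changes by at most $2$ per round. They are therefore neighbors in one of the first $u$ rounds. Consequently, every assignment hides at least one of the two classes.

By the central limit theorem, each class size is binomial with mean at least $cN\ell/M$. This mean is large, so by Chebyshev's inequality both sizes are at least $cN\ell/(2M)$ with probability at least $1/2$. Lemma C.1 now gives
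$$R^*\gtrsim\Big(\frac u{NT}\Big)^2\cdot\frac Tu\cdot\frac M\ell\cdot\Big(\frac{N\ell}M\Big)^2=\frac{u\ell}{MT}\gtrsim\frac{t_{\rm mix}^{3/2}}{MT}.\qquad∎$$
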